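# Lower bounds for support identification in variable metric hard thresholding that hold for every choice of metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The VMEPIHT method minimizes $f(x)+\lambda\|x\|_0$ by alternating hard thresholding with a variable metric step on the current support. Its fast rates apply only after the support has settled. We ask how long this takes with the best possible metrics. For every $n\ge3$ and all values of the parameters, we construct a smooth strongly convex $f$ on $\mathbb R^n$ on which the method, started at the origin, visits at least $2^{n-3}$ supports, whatever metrics and step lengths it uses. This is sharp up to the factor $8$. A second family, with condition number $\kappa$ and dimension $O(\log\kappa)$, forces $\Omega(\kappa/\log^7\kappa)$ iterations from the origin. These functions are not quadratic. For least squares, we prove an exponential bound for all metrics when the proximal parameter is sufficiently small, depending on $n$, and show that no such bound holds when it is large.

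## 1. Introduction

This paper concerns the $\ell_0$ minimization problem
$$\min_{x\in\mathbb R^n}H(x):=f(x)+\lambda\|x\|_0,\tag{1}$$
where $f$ is convex with $L$-Lipschitz gradient and $\|x\|_0$ counts nonzero entries. A thresholding method for (1) must find a support and then minimize $f$ on it. Three groups of methods are relevant here.

The first group uses thresholded gradient steps alone [3]. For the proximal iterative hard thresholding (PIHT) method, with step $1/(L+\mu)$ and $\mu>0$, Lu [11] bounded the number of support changes in terms of the initial objective gap. Upper bounds on the identification time for convex penalties are given in [13].

The second group adds extrapolation. An example is the nPIHT method [17], which extrapolates inside the current support.

The third group adds a second-order step on the support. It includes hard thresholding pursuit for the sparsity-constrained problem [7] and the Newton-type methods of [2, 16, 19]. The variable metric extrapolation PIHT (VMEPIHT) method of Zhang and Zhang [18] is especially flexible, since it accepts any positive definite metric and any step length that decreases $f$. They show that the support changes finitely often, and prove linear and conditional superlinear rates for least squares after the last change. They also point to the choice of metrics as a matter for further study.

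We ask how much a good choice can shorten the phase before the last change. Let $K$ be the number of iterations in this phase, let $\kappa$ be the condition number of $f$, and let $\Delta=H(y_0)-\min f$ for the starting point $y_0$. Table 1 lists our results.

| Function | Restriction | Metrics | Bound |
|---|---|---|---|
| some smooth strongly convex $f$ | $y_0=0$, $n\ge3$ | all | $K\ge2^{n-3}$ |
| every smooth strongly convex $f$ | none | some | $K\le2^n$ |
| some smooth strongly convex $f$ | $y_0=0$, $n=O(\log\kappa)$ | all | $K=\Omega(\kappa/\log^7\kappa)$ |
| every smooth strongly convex $f$ | $\mu/L$ fixed | some | $K=O(\kappa(n+\log(2+\Delta/\lambda)))$ |
| some least squares $f$, $\kappa$ near $1$ | $y_0=0$, $n=3m+1$, $\mu/L\le\theta_0(n,\kappa)$ | all | $K=2^{m+2}-3$ |
| every least squares $f$ | $\mu\ge16nL$ | some | $K\le7n+2$ |

*Table 1. Bounds on the identification time.*

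The first and third rows are the main results. They hold for all $L,\mu,\lambda>0$, even if the metrics are chosen with complete knowledge of $f$. Enumerating all $2^n$ supports solves (1) globally, and VMEPIHT can need one eighth as many iterations to reach its local solution.

Exponential examples are classical for particular active-set rules, such as the simplex method [10] and the lasso homotopy [12]. Bounds valid for every pivoting rule are known in discrete local search [15]. Here the method may move anywhere in a sublevel set of the current subspace. To our knowledge, no earlier lower bound for hard thresholding allows this freedom.

Section 2 describes the method. Section 3 gives the upper bounds and then treats least squares (Section 3.1) and general convex functions (Section 3.2). The two subsections are independent.

## 2. Algorithm

### 2.1. Preliminaries

Write $[n]=\{1,\dots,n\}$ and $S(x)=\{i:x_i\neq0\}$. For $S\subseteq[n]$, let $C_S=\{x:S(x)\subseteq S\}$, let $P_S$ be the orthogonal projection onto $C_S$, and put $\nabla_Sf=P_S\nabla f$. The all-ones vector is $\mathbf 1$.

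The first lemma shows that every descent move inside a support is a variable metric step.

**Lemma 2.1.** *Let $f$ be convex and differentiable. If $x,y\in C_S$ and $f(y)<f(x)$, then $y=P_S(x-B\nabla f(x))$ for some symmetric positive definite $B$.*

*Proof.* Put $s=x-y$ and $g=\nabla_Sf(x)$. Convexity gives $\langle s,g\rangle>0$. Hence the usual DFP matrix
$$B=I-\frac{gg^T}{\|g\|^2}+\frac{ss^T}{\langle s,g\rangle}$$
is positive definite. It commutes with $P_S$ and maps $g$ to $s$. ∎

The second lemma is a quantitative form of the standard regularized maximum; compare [5, Chapter I].

**Lemma 2.2.** *Let $\{\varphi_a\}$ be at most $4^n$ convex $C^\infty$ functions on $\mathbb R^n$. Suppose that $\nabla^2\varphi_a\preceq\frac12I$ and that all their gradients lie in one cube of side $2$. Then there is a convex $C^\infty$ function $\varphi\ge\max_a\varphi_a$ such that*

1. *$\nabla\varphi(x)$ is a convex combination of the vectors $\nabla\varphi_a(x)$;*
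2. *$\nabla^2\varphi\preceq(\frac12+80n^3)I$;*
3. *$\varphi(x)=\varphi_a(x)$ whenever $\varphi_a(x)\ge\varphi_b(x)+\frac14$ for all $b\ne a$.*

*Proof.* Let $\omega=1/(10n)$. Convolve $|s|/2$ with an even smooth probability density that is supported in $[-\omega,\omega]$ and bounded by $1/\omega$. The result $\chi$ satisfies
$$|\chi'|\le\tfrac12,\qquad 0\le\chi''\le1/\omega,\qquad 0\le\chi(s)-|s|/2\le\omega/2,$$
and $\chi(s)=|s|/2$ for $|s|\ge\omega$. Define $u\vee v=(u+v)/2+\chi(u-v)$. With $w=\frac12+\chi'(u-v)\in[0,1]$, we have
$$\nabla(u\vee v)=w\nabla u+(1-w)\nabla v,$$
$$\nabla^2(u\vee v)=w\nabla^2u+(1-w)\nabla^2v+\chi''(u-v)(\nabla u-\nabla v)(\nabla u-\nabla v)^T.$$

Combine the $\varphi_a$ by this operation along a binary tree of depth at most $2n$. The result is convex, dominates every $\varphi_a$, and satisfies 1. Each level adds at most $4n/\omega=40n^2$ to the Hessian bound, which gives 2. Each node exceeds the maximum of its leaves by at most $n\omega$. A leaf that leads by $\frac14\ge(n+1)\omega$ therefore reaches the root unchanged, which gives 3. ∎

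### 2.2. VMEPIHT method

We keep the hypotheses of [18].

**Assumption A.** The function $f$ is convex, differentiable and bounded below, and $\nabla f$ is $L$-Lipschitz.

For $\lambda,\mu>0$, put
$$\tau=\frac1{L+\mu},\qquad\delta=\sqrt{2\lambda\tau},\qquad t=\frac\delta\tau,\qquad\theta=\frac\mu{L+\mu}.$$

---

**VMEPIHT method [18].** Given $y_0$, repeat for $k=0,1,\dots$:

1. Compute
$$x_k\in\arg\min_x\ \lambda\|x\|_0+\langle\nabla f(y_k),x-y_k\rangle+\frac1{2\tau}\|x-y_k\|^2,\tag{2}$$
and set $S_k=S(x_k)$.
2. Select $H_k\succ0$ and $\alpha_k\ge0$ such that $y_{k+1}=P_{S_k}(x_k-\alpha_kH_k\nabla f(x_k))$ satisfies $f(y_{k+1})\le f(x_k)$.

---

**Remark 1.** Step (2) keeps the entries of $y_k-\tau\nabla f(y_k)$ whose modulus exceeds $\delta$ and sets those of smaller modulus to zero. At a tie, either choice is allowed.

**Definition 2.3.** A *run* is a pair of sequences satisfying (2) and
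$$y_{k+1}\in C_{S_k},\qquad f(y_{k+1})\le f(x_k).$$
Its *identification time* is the least $K\ge1$ such that $S_k=S_{K-1}$ for all $k\ge K$. An index *enters* at iteration $k$ if it belongs to $S_k\setminus S(y_k)$. A step is *exact* if $y_{k+1}$ minimizes $f$ on $C_{S_k}$, with $y_{k+1}=x_k$ when $x_k$ already does so.

Every VMEPIHT sequence is a run, and so are the sequences of PIHT and unconstrained nPIHT. Our lower bounds hold for all runs. The runs in our upper bounds are VMEPIHT sequences by Lemma 2.1.

## 3. Support identification

We first collect the descent properties. They are essentially those of [11, 18].

**Lemma 3.1.** *Under Assumption A, every run has the following properties.*

1. *$H(y_{k+1})\le H(x_k)\le H(y_k)-\frac\mu2\|x_k-y_k\|^2$.*
2. *If $i$ enters at iteration $k$, then $|\partial_if(y_k)|\ge t$. Each entering index lowers $H$ by at least $\theta\lambda$, and $K$ is finite.*
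3. *If $f$ is strongly convex and $S_*$ is the final support, then $x_k$ and $y_k$ converge to the minimizer $x^*$ of $f$ on $C_{S_*}$. Moreover $|\partial_if(x^*)|\le t$ for all $i$.*

*Proof.* 1. By (2) and the Lipschitz continuity of $\nabla f$, every $x$ satisfies
$$H(x_k)+\frac\mu2\|x_k-y_k\|^2\le f(y_k)+\langle\nabla f(y_k),x-y_k\rangle+\frac{\|x-y_k\|^2}{2\tau}+\lambda\|x\|_0.\tag{3}$$
Take $x=y_k$. The other inequality follows from Definition 2.3.

2. An entering index has $|(x_k-y_k)_i|=\tau|\partial_if(y_k)|\ge\delta$, and $\mu\delta^2/2=\theta\lambda$. Since $H$ is bounded below, there are finitely many entries. After the last one, the support can only shrink.

3. For large $k$ we have $y_k\in C_{S_*}$ and $x_k-y_k=-\tau\nabla_{S_*}f(y_k)$. This difference tends to zero by part 1, so strong convexity gives convergence. For $i\notin S_*$, pass to the limit in $|\partial_if(y_k)|\le t$. ∎

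The next theorem provides the benchmarks for our lower bounds. Its two counting arguments come from [7] and [11].

**Theorem 3.2.** *Let $f$ satisfy Assumption A and be $(L/\kappa)$-strongly convex. The run with exact steps, with ties resolved to zero, satisfies*

1. *$K\le2^n$;*
2. *$K=O(\kappa(n+\log(2+\Delta/\lambda)))$, where the constant depends only on $\mu/L$.*

*Proof.* 1. In this run $S_{k+1}$ is a function of $S_k$. Since the supports are eventually constant, $S_0,\dots,S_{K-1}$ are distinct.

2. Put $\rho=\kappa(1+\mu/L)$ and $e_k=H(y_k)-\min f$. Taking $x=y_k-\tau\nabla f(y_k)$ in (3) and using strong convexity gives
$$e_{k+1}\le(1-1/\rho)e_k+n\lambda.$$
Thus $e_{k_1}\le(1+n\rho)\lambda$ for $k_1=\lceil\rho\log(2+\Delta/\lambda)\rceil$. From iteration $k_1$ on, there are at most $E=(1+n\rho)/\theta$ entries, and hence at most $n+E$ removals. Since $S_0,\dots,S_{K-1}$ are distinct, $K\le k_1+n+2E$. ∎

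### 3.1. Identification time when $f(x)=\|Ax-b\|^2/2$

For least squares, the answer depends on $\mu/L$. When this ratio is small, we make every run follow a threshold network. Exponential transients of symmetric threshold networks are due to Goles and Olivos [9]; see also [8]. We prove the positive definite version that we need.

**Lemma 3.3.** *Let $m\ge0$, $n=3m+1$ and $T=2^{m+2}-3$. There are a symmetric $W\succ0$, a vector $w$, and distinct points $s^0=0,s^1,\dots,s^T=\mathbf1$ of $\{0,1\}^n$ with the following property. Setting $s^k=\mathbf1$ for $k>T$, the number $(Ws^k+w)_i$ is positive when $s_i^{k+1}=1$ and negative otherwise.*

*Proof.* For $m=0$ take $W=w=1$. Given a network of size $n$, choose $M>1+\|W\mathbf1+w\|_\infty$ and $a=Mn+1$. Add variables $z_1,z_2,z_3$, and use the affine map
$$\begin{pmatrix}s\\z_1\\z_2\\z_3\end{pmatrix}\mapsto\begin{pmatrix}Ws+w+(z_1-Mz_2+(M-1)z_3)\mathbf1\\ \langle\mathbf1,s\rangle-n+\frac12+dz_1+az_2\\ -M\langle\mathbf1,s\rangle-\frac12+az_1+dz_2+az_3\\ (M-1)\langle\mathbf1,s\rangle-Mn+az_2+dz_3\end{pmatrix}.$$
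Its matrix is symmetric, and it is positive definite for large $d$ by the Schur complement criterion. Reading off the signs gives the orbit
$$(s^0;000),\dots,(s^T;000),\ (\mathbf1;100),\ (\mathbf1;110),\ (s^0;111),\dots,(s^T;111).$$
This orbit has $2T+3$ steps, and its last point is fixed. ∎

**Theorem 3.4.**

1. *Let $\kappa>1$ and $n=3m+1$. There is $\theta_0>0$ such that, for all $L,\mu,\lambda>0$ with $\mu/L\le\theta_0$, some least squares function with $(L/\kappa)I\preceq A^TA\preceq LI$ gives $K=2^{m+2}-3$ for every run with $y_0=0$.*
2. *If $\mu\ge16nL$, then for every least squares function with $\|A\|^2\le L$ and every $y_0$, some VMEPIHT sequence has $K\le7n+2$.*

*Proof.* 1. Take the network of Lemma 3.3. Choose $r,\gamma>0$ so that, for every $k$ and $\|u-s^k\|\le r$, the entries of $Wu+w$ have the signs of those of $Ws^k+w$ and modulus at least $\gamma$. For small $\eta>0$, put $\theta_0=\eta^2$ and
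$$f(x)=\frac L2\langle x,(I-\eta W)x\rangle-L\delta\langle\mathbf1+\eta w,x\rangle.$$
Up to an additive constant, this is a least squares function with the stated spectrum. It is also $(L/2)$-strongly convex. The implied constants below depend only on the network and $r$.

Suppose that $y_k=\delta u$ with $\|u-s^k\|\le r$, which holds for $k=0$. Since $\theta\le\eta^2$,
$$\frac{y_k-\tau\nabla f(y_k)}\delta=\theta u+(1-\theta)\big(\mathbf1+\eta(Wu+w)\big)=\mathbf1+\eta(Wu+w)+O(\eta^2).$$
For small $\eta$ this gives $S_k=S(s^{k+1})$ and $x_k=\delta(s^{k+1}+O(\eta))$. Hence $\|\nabla_{S_k}f(x_k)\|=O(L\delta\eta)$. By strong convexity, every admissible $y_{k+1}$ satisfies
$$\|y_{k+1}-x_k\|\le\frac4L\|\nabla_{S_k}f(x_k)\|=O(\delta\eta).$$
Thus $\|y_{k+1}/\delta-s^{k+1}\|\le r$ for small $\eta$. By induction, $K=T$.

2. Resolve ties to zero. Put $\nu=\tau L\le1/(16n)$ and $F(S)=\min_{C_S}f$. Call $S$ *open* if there are $z\in C_S$ and $j\notin S$ with
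$$f(z)\le F(S)+n\lambda,\qquad|\partial_jf(z)|>t.$$
We use three phases. Note that a sequence of exact steps becomes constant once two consecutive supports agree.

*First phase.* Take exact steps until an index enters at an iteration $k\ge1$. Until then the support shrinks, so either this happens with $k\le n+1$ or the run has already become constant.

At this entry, every $i\notin S_k$ has $|(y_k)_i|\le\delta$. With $G=\|\nabla_{S_k}f(y_k)\|>t$, we obtain $\|x_k-y_k\|\le\tau G+\sqrt n\,\delta\le2\sqrt n\,\tau G$. Therefore $\|\nabla_{S_k}f(x_k)\|\ge(1-2\sqrt n\,\nu)G\ge7t/8$, and
$$f(x_k)-F(S_k)\ge\frac{49}{64}\frac{t^2}{2L}=\frac{49\lambda}{64\nu}>4n\lambda.\tag{4}$$

*Second phase.* Suppose that (4) holds and $S=S_k$ is open, with witnesses $z,j$. Let $v_i=4\delta$ if $i\in S$ and $|z_i|\le2\delta$, and let $v_i=0$ otherwise. Since $\partial_jf$ is affine, one of the points $y=z\pm v$ satisfies $|\partial_jf(y)|>t$. It also has $|y_i|\ge2\delta$ for all $i\in S$.

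On $C_S$ we have $\sqrt{f-F(S)}=\|A(\cdot-\bar x)\|/\sqrt2$, where $\bar x$ minimizes $f$ on $C_S$. Consequently
$$\sqrt{f(y)-F(S)}\le\sqrt{n\lambda}+\sqrt{16n\nu\lambda}\le2\sqrt{n\lambda}.$$
By (4) and Lemma 2.1, we may take $y_{k+1}=y$. Moreover $\tau\|\nabla_Sf(y)\|\le\tau\sqrt{8nL\lambda}\le\delta/2$. Thus all of $S$ survives and $j$ enters, and the derivation of (4) applies again. After at most $n$ such iterations, the support $S$ is not open.

*Third phase.* Take exact steps from now on. Then $H\le F(S)+n\lambda$ at all later points. Since $S$ is not open, induction shows that these points stay in $C_S$, where $H\ge F(S)$. Hence there are at most $n/\theta\le2n$ further entries and at most $3n$ removals.

Adding the three phases gives $K\le(n+2)+n+5n$. ∎

**Remark 2.** By part 2, an exponential lower bound for all metrics and all $\mu$ requires a nonquadratic function.

### 3.2. Identification time for general convex differentiable $f(x)$

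We will construct points $p_1,\dots,p_N$ such that an index can enter only when $y_k$ is close to one of them. Near $p_l$, thresholding admits one prescribed index and erases all other coordinates outside $S(p_l)$. Convexity requires that no later point lie in a subspace on which $f$ has already been minimized. The following definition quantifies this requirement.

**Definition 3.5.** Let $q_1=0,q_2,\dots,q_N$ be nonnegative integer vectors in $\mathbb R^n$, with $N\ge2$. Put $R_0=\emptyset$, $R_l=S(q_l)$ and $U_l=R_{l-1}\cup R_l$. The sequence is a *trail* if
$$\sum_{i\notin U_l}(q_m)_i\ge m-l\qquad(1\le l<m\le N).\tag{5}$$
Its *length* is $N$ and its *speed* is $\max_l\|q_{l+1}-q_l\|$. It is *simple* if each $R_{l+1}\setminus R_l$ consists of one index, denoted $j_l$.

By (5), $R_m\not\subseteq U_l$ for $m>l$. Hence the sets $U_l$ are distinct and $N\le2^n$. In a simple trail, $j_l\notin U_l$ and $U_{l+1}=R_l\cup\{j_l\}$.

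Our first trail contains a constant fraction of all subsets. The recursion with summable losses is in the spirit of snake-in-the-box constructions [1, 6]. A stronger, two-sided form of the non-containment condition is studied in [14].

**Lemma 3.6.** *For every $n\ge2$ there is a trail in $\mathbb R^n$ of length greater than $2^{n-3}$.*

*Proof.* We construct sequences $\mathcal R_n=(R_1,\dots,R_{N_n})$ of subsets of $[n]$, with $R_1=\emptyset$, such that:

- (a) $R_m\not\subseteq R_{l-1}\cup R_l$ whenever $l<m$;
- (b) for $1\le j\le n$, the members contained in $[j]$ form an initial segment of length at most $2^{j-1}$;
- (c) for $1\le d\le n$, some member of size at most $n-d$ is followed by fewer than $2^{d-1}$ members.

By (a), multiplying the indicator vectors by $N_n$ gives a trail.

Start with $\mathcal R_2=(\emptyset,\{2\})$. Given $\mathcal R_n$, put $j=\lfloor n/2\rfloor$ and $d=n-j$. Let $Z$ be a member supplied by (c). Since $|Z|\le j$, there is a permutation $\pi$ of $[n]$ with $Z\subseteq\pi([j])$. The sequence $\mathcal R_{n+1}$ consists, in order, of

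1. the members of $\mathcal R_n$ up to and including $Z$;
2. the set $\{n+1\}$;
3. the copies $\{n+1\}\cup\pi(R)$ of the members $R\not\subseteq[j]$ of $\mathcal R_n$.

To check (a), note that every new member contains $n+1$, while no union within the first part does. The union at the junction is $Z\cup\{n+1\}$. It contains no later member, because $R\not\subseteq[j]$ implies $\pi(R)\not\subseteq Z$. The remaining cases follow from (a) for $\mathcal R_n$, since by (b) the copied members form a final segment.

Property (b) is inherited for the intervals inside $[n]$. For $[n+1]$ it follows from $N_{n+1}\le2N_n\le2^n$.

To check (c) for $d'\le n$, take the witness $R$ for $d'$ in $\mathcal R_n$. If $R$ was copied, its copy is a witness. Otherwise $\{n+1\}$ is a witness, since it is followed only by copies of members that followed $R$. For $d'=n+1$, use $\emptyset$.

The first part loses at most $2^{d-1}-1$ members of $\mathcal R_n$. The other two parts together have at least $N_n-2^{j-1}+1$ members. Thus
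$$N_{n+1}\ge2N_n-2^{\lfloor n/2\rfloor-1}-2^{\lceil n/2\rceil-1}+2.$$
Dividing by $2^{n+1}$ and summing, we get
$$\frac{N_n}{2^n}>\frac12-\sum_{i=2}^\infty\frac{2^{\lfloor i/2\rfloor}+2^{\lceil i/2\rceil}-4}{2^{i+2}}=\frac12-\Big(\frac12+\frac38-\frac12\Big)=\frac18.\qquad∎$$

The second trail is shorter, but its small speed will keep the condition number small.

**Lemma 3.7.** *For $h\ge1$ and $n=4h$, there is a trail of length $2^h$ and speed at most $16\sqrt n$.*

*Proof.* Index the coordinates by pairs $(D,a)$ with $D\in\{1,2,4,\dots,2^{h-1}\}$ and $a\in\{0,1,2,3\}$. For $1\le l\le2^h$, set
$$(q_l)_{D,a}=\min\Big\{16(l-1),\ \big(8D-\operatorname{dist}(16l-12aD,\,48D\mathbb Z)\big)_+\Big\}.$$
Then $q_1=0$, and each coordinate changes by at most $16$ per step.

Given $l<m$, choose $D$ with $D\le m-l<2D$. Then choose $a$ with $\operatorname{dist}(16m-12aD,48D\mathbb Z)\le6D$. This gives
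$$(q_m)_{D,a}\ge\min\{16(m-1),2D\}\ge m-l.$$
For $l'\in\{l-1,l\}$ we have $16D\le16(m-l')\le32D$, so $\operatorname{dist}(16l'-12aD,48D\mathbb Z)\ge10D$. Hence $(D,a)\notin U_l$, and (5) holds. ∎

**Lemma 3.8.** *A trail of length $N$ and speed at most $\Lambda$ yields a simple trail in the same dimension, of length between $N$ and $nN$ and speed at most $3n\Lambda$.*

*Proof.* For each $l<N$, list the indices of $R_{l+1}\setminus R_l$, beginning with one outside $U_l$. Such an index exists by (5). Starting from $q_l$, raise these coordinates one at a time to their values in $q_{l+1}$. When raising the last one, also change all other coordinates to their values in $q_{l+1}$. Call the resulting vectors block $l$, and let $q_1$ form block $0$.

Each step adds exactly one index to the support and has norm at most $\Lambda$. Each block has between $1$ and $n$ members.

Let $z$ in block $l$ precede $z'$ in block $m$. Let $U$ be the union of the supports of $z$ and its predecessor, with $U=\emptyset$ for $z=q_1$. Then $U\subseteq U_{l+1}$. We claim that
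$$\sum_{i\notin U}z'_i\ge\max\{1,m-l-1\}.$$

- If $m=l$, use the next listed index.
- If $m=l+1$, use the first listed index of block $l+1$, which lies outside $U_{l+1}$.
- If $m\ge l+2$, then either $z'\ge q_m$ coordinatewise or $z'=q_{m+1}$, and (5) applies.

The positions of $z$ and $z'$ differ by at most $n(m-l+1)\le3n\max\{1,m-l-1\}$. Multiplying all vectors by $3n$ therefore restores (5). ∎

We now turn a simple trail into an objective function.

**Lemma 3.9.** *Consider a simple trail of length $N$ and speed at most $\Lambda$, where $\Lambda\ge1$. Put $p_l=6q_l$ and $\varepsilon=1/(360\Lambda^2N)$. There is $f\in C^\infty(\mathbb R^n)$ with $2\varepsilon I\preceq\nabla^2f\preceq81n^3I$ and the following properties.*

1. *We have $f(p_l)=-l$ and $\nabla f(p_N)=0$. For $l<N$,*
$$\partial_if(p_l)=\begin{cases}0,&i\in U_l,\\-1,&i=j_l,\\-\frac12,&\text{otherwise.}\end{cases}$$
*In particular, $p_l$ minimizes $f$ on $C_{U_l}$ for every $l$.*
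2. *If $l\ge2$, $x\in C_{U_l}$ and $f(x)<-l+\frac32$, then $R_{l-1}\cap R_l\subseteq S(x)$.*
3. *For every $r>0$ there is $t_r\in(0.6,1)$ such that $x_i=0$ and $|\partial_if(x)|\ge t_r$ imply $i=j_l$ and $\|x-p_l\|<r$ for some $l<N$.*

*Proof.* For $l<N$, define
$$\rho_l(x)=\varepsilon\Big(\sqrt{1+\|x-p_l\|^2}-1\Big),\qquad\psi_l(x)=\log\frac{e^{\rho_l(x)}+e^{-x_{j_l}}}2,$$
$$g_l(x)=-l+\varepsilon\|x-p_l\|^2-\frac12\sum_{j\notin U_l}x_j+\psi_l(x).$$
Let $g_N(x)=-N+\varepsilon\|x-p_N\|^2$. For $l\ge2$ and $i\in R_{l-1}\cap R_l$, define
$$\beta_{l,i}(x)=-l+\frac32+\varepsilon\|x-p_l\|^2-\frac12\sum_{j\notin U_l}x_j-\frac12x_i.$$
We call the functions $g_l$ and $\beta_{l,i}$ *pieces*. There are at most $(n+1)N\le4^n$ of them. The choice of $\varepsilon$ gives
$$2\varepsilon\|p_l\|\le\frac1{30},\qquad\varepsilon\|p_m-p_l\|^2\le\frac{|m-l|}{10}.\tag{6}$$

The function $\psi_l$ is convex. Its gradient is a convex combination of $\nabla\rho_l$, which has norm at most $\varepsilon$, and the negative of the $j_l$-th unit vector. Also
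$$\nabla^2\psi_l\preceq\big(\varepsilon+(1+\varepsilon)^2/4\big)I\preceq\tfrac12I.$$
After subtracting $\varepsilon\|x\|^2$, every piece is therefore convex, with Hessian at most $\frac12I$ and all partial derivatives in $[-1.6,0.4]$. Apply Lemma 2.2 to these functions and add $\varepsilon\|x\|^2$ back. This defines $f$, with the stated Hessian bounds. It dominates every piece, and its gradient is a convex combination of their gradients.

1. We have $g_m(p_m)=-m$. We show that every other piece is at most $-m-0.3$ at $p_m$. Since $p_m\ge0$,
$$\psi_l(p_m)\le\rho_l(p_m)\le\frac\varepsilon2\|p_m-p_l\|^2.$$
Together with (5) and (6), this yields
$$g_l(p_m)+m\le\begin{cases}-0.85(l-m),&m<l,\\-1.85(m-l),&m>l.\end{cases}$$
In the same way, using $(p_m)_i\ge6$ for $m\in\{l-1,l\}$,
$$\beta_{l,i}(p_m)+m\le\begin{cases}1.5-0.9(l-m),&m\le l-2,\\-1.4,&m\in\{l-1,l\},\\1.5-1.9(m-l),&m>l.\end{cases}$$
All these bounds are at most $-0.3$. By Lemma 2.2, $f=g_m$ near $p_m$. Differentiating $g_m$ proves the assertion.

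2. If $x\in C_{U_l}$ and $x_i=0$ for some $i\in R_{l-1}\cap R_l$, then $f(x)\ge\beta_{l,i}(x)\ge-l+\frac32$.

3. Let $x_i=0$. By (6), the $i$-th partial derivative of each piece has modulus at most $0.6$, except for the pieces $g_l$ with $j_l=i$. For those pieces $(p_l)_i=0$, and so
$$|\partial_ig_l(x)|=\frac12+\frac1{1+e^{\rho_l(x)}}.$$
Choose $t_r\in(0.6,1)$ greater than the value of this expression at distance $r$ from $p_l$. If $|\partial_if(x)|\ge t_r$, the same inequality holds for some piece. That piece must be a $g_l$ with $j_l=i$ and $\|x-p_l\|<r$. ∎

**Theorem 3.10.** *Let $L,\mu,\lambda>0$ be arbitrary.*

1. *For every $n\ge3$ there is a strongly convex $f\in C^\infty(\mathbb R^n)$ satisfying Assumption A such that every run with $y_0=0$ visits at least $M=2^{n-3}$ distinct supports. In particular $K\ge M$. Moreover, for all $k$,*
$$f(x_k)-\min f\ge\Big(1-\frac{k+1}M\Big)\big(f(0)-\min f\big).\tag{7}$$
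2. *There are absolute constants $c,\kappa_0>0$ such that, for every $\kappa\ge\kappa_0$, the same conclusions hold with $M=c\kappa/\log^7\kappa$ for some $n\le4\log_2\kappa$ and some $(L/\kappa)$-strongly convex $f\in C^\infty(\mathbb R^n)$ satisfying Assumption A. For this function, $\Delta/\lambda\le(1+\mu/L)\kappa$.*

*Proof.* We first show that a simple trail of length $N$ gives the conclusions with $M=N-1$.

*Choice of parameters.* Take $f$ from Lemma 3.9. For now, work with $L_0=81n^3$, $\mu_0=L_0\mu/L$ and $\tau=1/(L_0+\mu_0)$. By Lemma 3.9(1) and continuity, there is $r\in(0,1)$ with the following property. If $l<N$ and $\|y-p_l\|<r$, then $f(y)<-l+\frac14$, and $v=y-\tau\nabla f(y)$ satisfies
$$|v_i|>\tau\quad(i\in R_l),\qquad|v_i|<0.6\tau\quad(i\notin U_{l+1}).\tag{8}$$
Use the penalty $\lambda_0=\tau t_r^2/2$. Then $t=t_r$, $0.6\tau<\delta<\tau$ and $n\lambda_0<\frac14$.

*No support can be skipped.* Suppose that an index enters at iteration $k$. By Lemmas 3.1(2) and 3.9(3), there is $l<N$ such that this index is $j_l$ and $\|y_k-p_l\|<r$. Call $l$ the *type* of the entry. By the choice of $r$,
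$$R_l\subseteq S(y_k),\qquad S_k=U_{l+1},\qquad H(y_k)<-l+\tfrac12.\tag{9}$$
Since $y_0=p_1$ and $t<1$, iteration $0$ has an entry of type $1$. Between entries the support can only shrink. So if the next entry after one of type $l$ has type $l'$, then $R_{l'}\subseteq U_{l+1}$. By (5), this forces $l'\le l+1$.

*No run can settle early.* Let $l$ be the type of the last entry, let $S_*\subseteq U_{l+1}$ be the final support, and let $x^*$ be the limit. By Lemma 3.1 and (9), $x^*$ minimizes $f$ on $C_{S_*}$ and $f(x^*)<-l+\frac12$.

Suppose first that $j_l\in S_*$. Lemma 3.9(2), applied with index $l+1$, gives $R_l\cap R_{l+1}\subseteq S_*$. Thus $R_{l+1}\subseteq S_*\subseteq U_{l+1}$, and $x^*=p_{l+1}$.

Suppose instead that $j_l\notin S_*$, so that $S_*\subseteq R_l$. If $l=1$, then $x^*=p_1$. If $l\ge2$, Lemma 3.9(2) gives $R_{l-1}\cap R_l\subseteq S_*$. Also $j_{l-1}\in S_*$, since otherwise $S_*\subseteq R_{l-1}$ and $f(x^*)\ge-l+1$. Thus $S_*=R_l$ and $x^*=p_l$.

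A point $p_m$ with $m<N$ cannot be the limit, because $|\partial_{j_m}f(p_m)|=1>t$ contradicts Lemma 3.1(3). Hence $x^*=p_N$ and $l=N-1$.

The types start at $1$, end at $N-1$, and increase by at most one at a time. The run therefore visits all the distinct sets $U_2,\dots,U_N$. Moreover $S_k\subseteq U_m$ for some $m\le k+2$, so $f(x_k)\ge-k-2$. Since $f(0)=-1$ and $\min f=-N$, this is (7) with $M=N-1$.

*Rescaling.* Replace $f$ by $af(\cdot/s)$, where $a=\lambda/\lambda_0$ and $a/s^2=L/L_0$. The map $x\mapsto sx$ is a bijection between the runs for $(L_0,\mu_0,\lambda_0)$ and the runs of the new function for $(L,\mu,\lambda)$. The new function is $(L/\kappa')$-strongly convex, where
$$\kappa'=\frac{L_0}{2\varepsilon}=14580\,n^3\Lambda^2N,\qquad\frac\Delta\lambda=\frac{N-1}{\lambda_0}\le450\,n^3N\Big(1+\frac\mu L\Big).\tag{10}$$

It remains to choose the trails.

1. Lemmas 3.6 and 3.8 give a simple trail with $N-1\ge2^{n-3}$.

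2. Lemmas 3.7 and 3.8 give a simple trail with $n=4h$, $2^h\le N\le n2^h$ and $\Lambda=48n^{3/2}$. By (10), $\kappa'\le Ch^72^h$ for an absolute constant $C\ge1$. Take the largest $h$ with $Ch^72^h\le\kappa$. Then $h\le\log_2\kappa$ and $N-1\ge2^h-1\ge c\kappa/\log^7\kappa$. The bound on $\Delta/\lambda$ follows from (10). ∎

**Remark 3.** By Theorems 3.2 and 3.10, the worst-case identification time over smooth strongly convex functions, with optimally chosen metrics, lies between $2^{n-3}$ and $2^n$ for $n\ge3$. For fixed $\mu/L$, on the class $n\le4\log_2\kappa$ and $\Delta/\lambda\le(1+\mu/L)\kappa$, it lies between $\Omega(\kappa/\log^7\kappa)$ and $O(\kappa\log\kappa)$. In particular, no choice of metrics gives the $\sqrt\kappa$ dependence of accelerated methods on this class.

**Remark 4.** These bounds do not come from a lack of information about $f$. In dimension $O(\log\kappa)$, cutting-plane methods halve the gap $f-\min f$ with a number of oracle calls polynomial in $\log\kappa$ [4]. By (7), every run needs nearly $\kappa$ iterations to do the same. The obstacle is that new coordinates can enter only through the thresholding step.

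## 4. Conclusions and perspectives

Finite support identification for VMEPIHT cannot be improved to a polynomial bound in the dimension by any choice of metrics. On smooth strongly convex functions, the best possible worst-case bound has order $2^n$. For fixed $\mu/L$, the best possible exponent of the condition number is $1$.

Our examples start at the origin and are tuned to the threshold, and those of Section 3.2 have exponentially many pieces. They make no claim about random instances. For least squares, we have an exponential bound for very small $\mu/L$ and a linear bound for $\mu/L\ge16n$. The case in which $\mu/L$ stays fixed while $n$ grows is not settled here.
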